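# Regret Bounds for Cost-Aware Information Directed Sampling via a Single Random Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the budget regret bounds for CostIDS, the cost-aware Bayesian optimization algorithm of Paria et al. (2020). The main difficulty is to control how far the maximum of the objective exceeds the largest upper confidence bound. The usual treatment builds increasingly fine grids and balances two sources of error. We instead draw one independent random point and estimate, in two ways, the probability that the objective exceeds the bound there. No discretization or resolution parameter is needed. We also show that one constant in the original statement is misprinted, and we prove the theorem with that constant corrected.

**Keywords:** Bayesian Optimization, Evaluation Costs, Regret Bounds

## 1. Introduction

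In many black-box optimization problems, some experiments consume far more resources than others. Progress should then be measured against the budget spent. For this setting, Paria et al. (2020) introduced CostIDS, which chooses each experiment by weighing its cost and estimated regret against its posterior variance. Their main result, Theorem 4, bounds the expected cumulative and simple regrets at any budget.

Their proof outline depends on two outside ingredients. One is the bound of Srinivas et al. (2010) on the sum of posterior variances. The other is their Proposition 1, which says that the largest upper confidence bound (UCB) nearly dominates the posterior mean of the maximum. For that proposition they give no proof and point to a discretization technique of Kandasamy et al. (2018).

The discretization can be avoided. If a Lipschitz function rises well above some level, then a random point has a good chance of lying above that level too. But a random point is very unlikely to lie above the largest UCB. Comparing these two facts gives the required estimate.

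**Our Contributions.** We turn this observation into a complete proof of the theorem, using no lemma from the bandit literature. The proof covers every compact domain and every policy with a bounded cost-aware information ratio. The one change to the bounds is that the printed constant $2(1+\sigma^{-2})^{-1}$ becomes $2/\log(1+\sigma^{-2})$. The latter is the constant in the result of Srinivas et al. that the original proof invokes. Section 6 shows that both bounds are false with the printed value.

**Advantages.** A grid proof constructs a grid for every round, bounds the error from rounding the maximizer, sums a Gaussian expected excess over the grid, and tunes the mesh against the confidence parameter. We replace these four steps by the two-sided estimate (9) and one use of Cauchy–Schwarz. We also need regularity of sample paths only under the prior, so the history-by-history proposition of Paria et al. is unnecessary. Finally, for $d\ge2$ a confidence parameter with leading term $4d\log t$ suffices, compared with $(4d+4)\log t$ in the standard grid-based schedule.

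## 2. Related Work

Information directed sampling is due to Russo and Van Roy (2014a). Splitting Bayesian regret at a UCB, and bounding the positive part of the excess, comes from Russo and Van Roy (2014b). The cost-weighted Cauchy–Schwarz step and the reduction from simple to cumulative regret are those of Paria et al. (2020). Appendix A restates Lemmas 5.3 and 5.4 of Srinivas et al. (2010) as a determinant calculation. We claim no novelty for these steps.

Grids refined over time appear in Srinivas et al. (2010, Theorem 2) and Kandasamy et al. (2018). The simplest earlier treatment we know of the step replaced here is the GP-UCB analysis of Takeno et al. (2023, Theorem B.1), which Zheng (2026, proof of Lemma 5.3) also follows. It is the grid proof described above. Both papers also give short optimism arguments for *random* confidence parameters, whereas CostIDS uses a deterministic one.

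The idea that near-optimal points occupy substantial volume is classical. It is used for random search on Lipschitz functions (Zabinsky and Smith, 1992) and for universal portfolios (Blum and Kalai, 1999). Our contribution is to apply it to the set where the objective exceeds the largest UCB. We are not aware of an earlier proof of this kind.

## 3. Background

**Gaussian Processes.** Let $\mathcal X\subseteq[0,1]^d$ be nonempty and compact, and let $f\sim\mathcal{GP}(0,\kappa)$. Write $f^*=\max_{\mathcal X}f$, and let $L$ be the random Lipschitz constant of $f$ for the norm $\|\cdot\|_\infty$. We assume throughout that

$$\kappa(x,x)\le1\quad\text{for all }x,\qquad \ell:=\sqrt{\mathbb E[L^2]}<\infty. \tag{1}$$

Paria et al. leave their regularity conditions to the works they cite. Those works normalize the variance in the same way and assume

$$\mathbb P\Big(\sup_x|\partial_jf(x)|>s\Big)\le ae^{-(s/b)^2}\qquad(s>0,\ 1\le j\le d).$$

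With the supremum taken over a convex set containing $\mathcal X$, we have $L\le\sum_j\sup_x|\partial_jf(x)|$. Thus their condition gives (1) with $\ell\le db\sqrt a$.

At step $t$, a policy chooses $x_t$ from the data $\mathcal D_{t-1}=\{(x_i,y_i)\}_{i<t}$, possibly using independent randomness. It observes $y_t=f(x_t)+\epsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. Let $\mathcal F_t$ be generated by $\mathcal D_{t-1}$ and $x_t$. Given $\mathcal F_t$, the value $f(x)$ is Gaussian with mean $\mu_t(x)$ and variance $\sigma_t(x)^2\le1$. The formulas are in Appendix A.

**Information Gain.** The maximum information gain is

$$\gamma_n=\max_{z_1,\dots,z_n\in\mathcal X}\ \tfrac12\log\det\big(I+\sigma^{-2}[\kappa(z_i,z_j)]_{i,j\le n}\big).$$

## 4. Cost-aware Information Directed Sampling

For a deterministic confidence parameter $\beta_t\ge0$, the largest UCB is

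$$\mathcal U_t=\max_{x\in\mathcal X}\ \big\{\mu_t(x)+\sqrt{\beta_t}\,\sigma_t(x)\big\}.$$

Put $q=\max\{d,2\}$ and $a_+=\max\{a,0\}$. The following estimate takes the place of discretization. It is proved in Appendix B.

**Proposition 1** *For every policy and every $t\ge1$,*

$$\mathbb E\big[(f^*-\mathcal U_t)_+\big]\le(1+2\ell)\,e^{-\beta_t/(2q)}.$$

The right side is at most $1/t^2$ whenever

$$\beta_t\ge4q\log t+2q\log(1+2\ell). \tag{2}$$

Paria et al. take $\beta_t=c_1d\log t+c_2$ for suitable kernel-dependent constants, which they do not specify. Condition (2) supplies explicit values, and any larger ones also work.

**CostIDS.** Evaluating $x$ has a known cost $\lambda(x)\in(0,\lambda_{\max}]$. The information ratio and its cost-aware version are

$$\mathcal R_t(x)=\frac{(\mathcal U_t-\mu_t(x))^2}{\sigma_t(x)^2},\qquad \mathcal R_t^{\rm cost}(x)=\lambda(x)\mathcal R_t(x),$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. Given a tolerance $\rho>1$, CostIDS minimizes $\mathcal R_t^{\rm cost}$ over the points satisfying $\mathcal R_t(x)\le\rho\min_{x'}\mathcal R_t(x')$.

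## 5. Regret Bounds

The policy enters the analysis only through the following condition, which is the cost-aware half of Assumption 1 of Paria et al.

**Assumption 1** *There is a deterministic non-decreasing sequence $\Gamma_t^{\rm cost}$ such that $\mathcal R_t^{\rm cost}(x_t)\le\Gamma_t^{\rm cost}$ almost surely for every $t$.*

**Definition 2 (Regrets at budget $\Lambda$)** *Let $r_t=f^*-f(x_t)$. The number of affordable steps, the cost-weighted cumulative regret and the simple regret are*

$$t_\Lambda=\max\Big\{n:\sum_{t\le n}\lambda(x_t)\le\Lambda\Big\},\qquad R_\Lambda=\sum_{t\le t_\Lambda}\lambda(x_t)r_t,\qquad s_\Lambda=\min_{t\le t_\Lambda}r_t.$$

As in the original, this definition presupposes that $t_\Lambda$ is finite almost surely. We need no bound on it or on its expectation.

**Theorem 3 (Paria et al., 2020, Theorem 4, with $C_1$ corrected)** *Suppose that (1), (2) and Assumption 1 hold. Then for every $\Lambda>\lambda_{\max}$,*

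$$\mathbb E[R_\Lambda]\le\sqrt{\Lambda C_1\,\mathbb E[\Gamma^{\rm cost}_{t_\Lambda}\gamma_{t_\Lambda}]}+C_2, \tag{3}$$

$$\mathbb E[s_\Lambda]\le C_3\sqrt{\mathbb E[\Gamma^{\rm cost}_{t_\Lambda}\gamma_{t_\Lambda}]/\Lambda}+C_4, \tag{4}$$

*where*

$$C_1=\frac{2}{\log(1+\sigma^{-2})},\quad C_2=\frac{\pi^2\lambda_{\max}}6,\quad C_3=\frac{\sqrt{C_1}}{1-\lambda_{\max}/\Lambda},\quad C_4=\frac{\pi^2/6}{\Lambda/\lambda_{\max}-1}.$$

The proof is in Appendix B. To apply the theorem to CostIDS, take equality in (2). A maximizer of the UCB has $\mathcal R_t\le\beta_t$, so Assumption 1 holds with $\Gamma_t^{\rm cost}=\lambda_{\max}\rho\beta_t$. For fixed $\rho$ and $\sigma$, this recovers the rate $\mathbb E[s_\Lambda]=\mathcal O\big(\sqrt{\lambda_{\max}\mathbb E[\beta_{t_\Lambda}\gamma_{t_\Lambda}]/\Lambda}\big)$ of Paria et al.

## 6. A Synthetic Example

This section shows that the correction to $C_1$ is necessary. It is not used in the proof. On $[0,1]^8$, let

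$$f(x)=\frac1{\sqrt8}\sum_{j=1}^8\big(a_j\cos2\pi x^{(j)}+b_j\sin2\pi x^{(j)}\big),$$

with independent standard normal coefficients. This process has unit variance and satisfies the derivative condition of Section 3. Its maximum is $f^*=8^{-1/2}\sum_j(a_j^2+b_j^2)^{1/2}$, so $\mathbb E[f^*]=2\sqrt\pi$.

Run CostIDS with $\lambda\equiv1$ and $\Lambda=3/2$. Then $t_\Lambda=1$ and $\mathbb E[f(x_1)]=0$. Hence, at every noise level,

$$\mathbb E[R_\Lambda]=\mathbb E[s_\Lambda]=2\sqrt\pi>3.5.$$

The bound $\Gamma_1^{\rm cost}=\rho\beta_1$ does not depend on $\sigma$, whichever kernel-dependent constants define $\beta_t$. With the printed value $C_1=2(1+\sigma^{-2})^{-1}$, we would have

$$C_1\gamma_1=\frac{\log(1+\sigma^{-2})}{1+\sigma^{-2}}\to0\qquad\text{as }\sigma\to0.$$

The right sides of (3) and (4) would then tend to $\pi^2/6$ and $\pi^2/3$. Both are below $3.3$, so both bounds would fail. The same calculation shows that any valid $C_1$ is at least of order $1/\log(1+\sigma^{-2})$ as $\sigma\to0$.

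## 7. Conclusion

The budget regret bounds for CostIDS can be proved without discretizing the domain. One random point controls the excess of the maximum over the largest UCB, and the standard determinant and Cauchy–Schwarz calculations finish the proof. Proposition 1 holds for every policy, so it can also replace the grid step in the Bayesian regret analysis of GP-UCB.

## Appendix A. Gaussian Processes

Write $K_n=[\kappa(x_i,x_j)]_{i,j\le n}$, $k_t(x)=(\kappa(x_i,x))_{i<t}$ and $Y_t=(y_i)_{i<t}$. Gaussian conditioning gives

$$\begin{aligned}\mu_t(x)&=k_t(x)^\top(K_{t-1}+\sigma^2I)^{-1}Y_t,\\ \sigma_t(x)^2&=\kappa(x,x)-k_t(x)^\top(K_{t-1}+\sigma^2I)^{-1}k_t(x).\end{aligned} \tag{5}$$

Let $v_t=\sigma_t(x_t)^2\in[0,1]$. By (5), the Schur complement of $K_{t-1}+\sigma^2I$ in $K_t+\sigma^2I$ is $\sigma^2+v_t$. Together with Bernoulli's inequality, this gives

$$e^{2\gamma_n}\ge\det(I+\sigma^{-2}K_n)=\prod_{t\le n}(1+\sigma^{-2}v_t)\ge\prod_{t\le n}(1+\sigma^{-2})^{v_t}.$$

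Taking logarithms, on every run and for every $n$,

$$\sum_{t\le n}v_t\le C_1\gamma_n. \tag{6}$$

## Appendix B. Missing Proofs

For a real random variable $X$, write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Let $\Delta_t=\mathcal U_t-\mu_t(x_t)\ge0$ and $\xi_t=f(x_t)-\mu_t(x_t)$. Then

$$r_t=(f^*-\mathcal U_t)+\Delta_t-\xi_t. \tag{7}$$

Given $\mathcal F_t$, the variable $\xi_t$ has law $\mathcal N(0,v_t)$, so

$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad\|\xi_t\|_2\le1. \tag{8}$$

**Proof (Proposition 1)** Put $M=2L+|\xi_t|$. Since $r_t\le L$, identity (7) gives $f^*-\mathcal U_t\le M$. We can therefore write $(f^*-\mathcal U_t)_+=Mu$ for a random $u\in[0,1]$, taking $u=0$ when $M=0$.

Draw $W$ uniformly from $[0,1]^d$, independently of everything else. Let $Z$ be the point of $\mathcal X$ nearest to $W$ in $\|\cdot\|_\infty$, with ties broken lexicographically. If $\mathcal X$ is the whole cube, then simply $Z=W$. We claim that

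$$\mathbb E[u^d]\ \le\ \mathbb P\big(f(Z)>\mathcal U_t\big)\ \le\ e^{-\beta_t/2}. \tag{9}$$

For the upper bound, condition on $Z$ and $\mathcal F_t$. Then $f(Z)$ is Gaussian, and $\mathcal U_t$ is at least $\sqrt{\beta_t}$ standard deviations above its mean, so the Gaussian tail bound applies.

For the lower bound, condition on $f$ and $\mathcal F_t$, and suppose $u>0$. Choose an axis-parallel cube of side $u$ inside $[0,1]^d$ that contains a maximizer $x^*$. With probability $u^d$, the point $W$ lies in its interior. In that case $\|Z-x^*\|_\infty\le2\|W-x^*\|_\infty<2u$, and so

$$f(Z)\ge f^*-\tfrac M2\|Z-x^*\|_\infty>f^*-Mu=\mathcal U_t.$$

This proves (9). Since $q\ge2$ and $u^q\le u^d$, Cauchy–Schwarz, (8) and (9) give

$$\mathbb E[Mu]\le\|M\|_2\,\|u\|_q\le(1+2\ell)\,e^{-\beta_t/(2q)}.\qquad\blacksquare$$

**Proof (Theorem 3)** The first $t_\Lambda$ steps cost more than $\Lambda-\lambda_{\max}$, because otherwise one more step would be affordable. Thus $s_\Lambda\le R_\Lambda/(\Lambda-\lambda_{\max})$, and (4) follows from (3).

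To prove (3), let $w_t=\lambda(x_t)\mathbf 1\{t\le t_\Lambda\}$. This weight is $\mathcal F_t$-measurable, since $t\le t_\Lambda$ means $\sum_{i\le t}\lambda(x_i)\le\Lambda$. Hence $\mathbb E[w_t\xi_t]=0$ by (8). Multiplying (7) by $w_t$ and using Proposition 1 with (2), we get

$$\mathbb E[w_tr_t]\le\mathbb E[w_t\Delta_t]+\lambda_{\max}/t^2.$$

All terms are nonnegative, so we may sum over $t\ge1$ to obtain

$$\mathbb E[R_\Lambda]\le\mathbb E\Big[\sum_tw_t\Delta_t\Big]+C_2.$$

By Cauchy–Schwarz, Assumption 1 and (6), almost surely

$$\Big(\sum_tw_t\Delta_t\Big)^2\le\Big(\sum_tw_t\Big)\Big(\sum_tw_t\Delta_t^2\Big)\le\Lambda\,\Gamma^{\rm cost}_{t_\Lambda}\sum_{t\le t_\Lambda}v_t\le\Lambda C_1\Gamma^{\rm cost}_{t_\Lambda}\gamma_{t_\Lambda}.$$

Applying $\mathbb E[X]\le\|X\|_2$ to $X=\sum_tw_t\Delta_t$ proves (3). $\blacksquare$
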